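# Undoing the Temperature Scaling Attack: The Label Cost of Restoring Model Confidence in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the temperature scaling attack of Lee et al., malicious federated clients train at altered softmax temperatures and leave the global model accurate but miscalibrated. We ask whether the true class probabilities can be recovered afterwards, and from how many labels. Suppose there are $C$ classes and the attackers use an unknown distribution of temperatures in an interval with endpoint ratio $R$. For a fully trained model and IID clients, we prove that the minimax squared error from $n$ labels is of order $\log C\cdot\log R\cdot(\log n)/n$. Under label skew, the same formula holds with $n/C$ in place of $n$. Under unrestricted heterogeneity, the minimax error does not tend to zero. The upper and lower bounds match up to constants that depend only on the attackers' share, once the effective sample size exceeds a fixed power of $\log C\log R$. No bound on the logits is needed. For an imperfectly trained network, the upper bound gains one additive term proportional to the training gap.

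## I. Introduction

Systems that abstain, escalate or fall back on the basis of a classifier's confidence need that confidence to be correct. Lee et al. [1] showed that a minority of federated clients can corrupt it cheaply. In their *temperature scaling attack* (TSA), a malicious client divides its logits by $\tau$ during local training and multiplies its learning rate by $\tau$. Accuracy barely moves, while confidence shifts in the chosen direction. The attack still works when each attacker samples its own temperature.

An operator who suspects such an attack would rather repair the model than retrain it. Lee et al. tried four post-hoc calibrators with up to 500 labels, and none restored calibration consistently. This leaves three possible explanations. The attack may destroy information, the calibrators may have the wrong form, or there may be too few labels.

We therefore ask: **how many labels does it take to undo TSA?** The answer is not evident from counting parameters. The attackers control an entire distribution of temperatures, the logits are unbounded vectors in $\mathbb R^C$, and under non-IID data different classes are trained at different temperatures.

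The answer depends sharply on how the clients' data differ. For a fully trained model and a small target error $\delta$, it is as follows.

| Client data | Map from attacked logits to true probabilities | Labels needed |
|---|---|---|
| IID | Mixture of tempered softmaxes | $\Theta(\log C\,\log R\cdot\delta^{-2}\log\frac1\delta)$ |
| Label skew | Stationary law of a Markov chain on the classes | $\Theta(C\log C\,\log R\cdot\delta^{-2}\log\frac1\delta)$ |
| Unrestricted | Need not exist | No uniform bound |

Our contributions are the following.

**The minimax cost of repair.** We determine the optimal error jointly in the sample size, the number of classes and the temperature range, with no logarithmic gap (Theorem 1). The upper bound controls the whole probability vector in $\ell_1$. The lower bound already holds for the probability of the predicted class.

**The effective dimension of the attack.** At precision $\eta$, all temperature mixtures lie near one space of dimension $O(\log C\log R\log\frac1\eta)$. For small $\eta$, the attackers can also control that many probabilities independently (Lemmas 1 and 3).

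**A convex calibrator.** Minimizing the Brier score over temperature mixtures attains the optimal IID rate in Brier loss. Its guarantee relative to the best mixture holds for every network (Proposition 2).

## II. Background and Related Work

### A. Temperature Scaling

For $z\in\mathbb R^C$, a temperature $\tau>0$ and a probability law $\mu$ on temperatures, write
$$S_\tau(z)=\operatorname{softmax}(z/\tau),\qquad M_\mu(z)=\int S_\tau(z)\,d\mu(\tau).$$
Fitting one temperature is the standard post-hoc calibrator [2], and its properties and limits are studied in [3], [4]. The closest method to ours is the ensemble temperature scaling of Zhang et al. [5], which mixes one fitted temperature with the original and uniform predictions. The idea of calibrating with a mixture is theirs. We show that general mixtures are what TSA calls for, and we determine the cost of learning them.

The analysis in [1] bounds the gradient norm of the benign objective during an attack. It does not address recovery.

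### B. Statistical Limits of Recalibration and Mixtures

*Recalibration.* Li and Yang [6] give minimax rates for recalibrating many binary problems by monotone maps. A single such problem has the isotonic rate $n^{-2/3}$. The structure of TSA permits a nearly parametric rate for the full multiclass posterior.

*Logit mixtures.* Random temperatures appear in choice modeling as scale heterogeneity [7]. Li, Zhang and Bing [8] obtain nearly parametric risk bounds for mixtures of binary logistic regressions by approximating the sigmoid with polynomials on bounded intervals. They mix over whole coefficient vectors. We mix only over scale, and obtain matching bounds that are uniform over logits and explicit in $C$.

Logarithmic factors in minimax rates also occur for location mixtures with analytic kernels [9], [10]. We know of no earlier sharp rate for multiclass temperature mixtures, or for the nonlinear model that label skew produces.

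*Complex temperatures.* Sao [11] uses complex zeros of the softmax denominator to study step sizes, with a zero-free strip that shrinks as the logit spread grows. We use the same half-plane argument after discarding small terms, which gives a sector that depends only on $C$. Huang and Chen [12] interpolate the unnormalized exponential kernel across temperatures to compute attention.

## III. Threat Model

**Goals and Capability.** Draw a client with probability equal to its aggregation weight. Draw $(X,Y)$ from its data, and let $T$ be its training temperature. There are $C\ge2$ classes, and the pooled posterior is $q(x)=\Pr(Y=\cdot\mid X=x)$.

Training produces a logit map $z(x)$. The defender receives this map and $n$ fresh independent copies of $(X,Y)$, but no client updates. It outputs an estimate $\hat q$, whose error is
$$\|\hat q-q\|^2:=\mathbb E_X\|\hat q(X)-q(X)\|_1^2 .$$
This quantity dominates both the excess Brier score and the squared population expected calibration error (ECE) of $\hat q$.

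**Assumption 1 (Coupling).** As in [1], a client with temperature $\tau$ uses learning rate $\beta\tau$, where $\beta$ is common to all clients.

**Assumption 2 (Attack budget).** The temperature lies in $J=\{1\}\cup[\tau_-,\tau_+]$, where $R=\tau_+/\tau_-\ge2$. For some $\varepsilon\in(0,1)$, we have $\Pr(T\ne1\mid Y=c)\le\varepsilon$ for every class $c$. The defender knows $J$ and $\varepsilon$.

The law of $T$ given $Y=c$ thus has the form $\mu_c=(1-\varepsilon)\delta_1+\varepsilon\nu_c$, with $\nu_c$ a probability law on $J$. We call such laws *admissible*.

**Assumption 3 (Heterogeneity).** One of the following holds.

- *IID:* all clients have the same data distribution. Then $T$ is independent of $(X,Y)$, and we set $G=1$.
- *Label skew:* all clients have the same law of $X$ given $Y$. Then $T$ is independent of $X$ given $Y$, and we set $G=C$.

Label skew is the population version of the Dirichlet partition used in [1]. Throughout, we write
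$$N=n/G,\qquad D=\log_2(2C)\,\log_2R\ \ge2,\qquad \tau_{\min}=\min(1,\tau_-).$$
Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend at most on $\varepsilon$.

## IV. Undoing the Temperature Scaling Attack

### A. Rationale

Let $\ell_\tau$ be the cross-entropy at temperature $\tau$. A coupled step is $\beta\tau\nabla\ell_\tau=\beta\nabla(\tau\ell_\tau)$. Training under TSA is therefore local SGD, with step size $\beta$, on the single objective $\mathbb E\,\varphi_X(z(X))$, where
$$\varphi_x(z)=\mathbb E\Big[T\ln\sum_c e^{z_c/T}\,\Big|\,X=x\Big]-\langle q(x),z\rangle .$$
This is a convex function, an average of temperature-scaled Fenchel–Young losses [13]. We define the *training gap*
$$\mathcal E=\mathbb E\big[\varphi_X(z(X))-\inf\varphi_X\big],$$
and call the model *fully trained* if $\mathcal E=0$. Without attackers, $\mathcal E$ is the usual excess cross-entropy, and a fully trained model outputs $q$. Recovering $q$ thus means recovering the ideal unattacked model.

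The gradient of $\varphi_x$ is
$$\nabla\varphi_x(z)=\mathbb E[S_T(z)\mid X=x]-q(x).\tag{1}$$
With IID clients it vanishes exactly when $q=M_\mu(z)$, where $\mu$ is the law of $T$. Under label skew it vanishes exactly when
$$q=\Psi_z(q),\qquad \Psi_z(w):=(1-\varepsilon)S_1(z)+\varepsilon\sum_c w_c\,M_{\nu_c}(z).\tag{2}$$
Equation (2) says that $q$ is stationary for a Markov chain on the classes. From class $c$, the chain draws $T\sim\mu_c$ and then draws the next class from $S_T(z)$.

The map $\Psi_z$ preserves the simplex and is an $\varepsilon$-contraction of $(\mathbb R^C,\ell_1)$. It therefore has a unique fixed point. In both settings the attacked logits still determine the posterior, through a map that the defender must learn.

### B. Overall Workflow

Each choice of $(\nu_c)$ defines a *decoder*, which sends $x$ to the fixed point of $\Psi_{z(x)}$. Let $\mathcal F$ be the family of all decoders, with the $\nu_c$ required to be equal in the IID setting.

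The defender freezes the network, selects a decoder using the labeled sample, and deploys it in place of the softmax. At each input, a decoder outputs a mixture of tempered softmaxes. It therefore ranks the classes as the logits do, and the repair never changes a prediction.

### C. Theoretical Recovery Analysis

We first show that the decoding formula is stable under imperfect training. All proofs omitted here are in the Appendix.

**Proposition 1 (Approximate decoding).** *The decoder $f_0\in\mathcal F$ defined by the true laws $(\nu_c)$ satisfies*
$$\|f_0-q\|^2\le\frac{2\mathcal E}{(1-\varepsilon)^2\,\tau_{\min}}.$$

Our main result gives the cost of not knowing these laws.

**Theorem 1 (Label cost of repair).** *Suppose Assumptions 1–3 hold. There is an absolute constant $\kappa$ for which the following statements hold, in both the IID and the label-skew setting.*

*(a) If $N\ge2$, there is an estimator $\hat q\in\mathcal F$ such that, for every federation and every logit map,*
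$$\mathbb E\|\hat q-q\|^2\ \lesssim\ \frac{D\log N}{N}+\frac{\mathcal E}{\tau_{\min}}.$$

*(b) If $N\ge D^\kappa$, then for every estimator there are a federation and a fully trained model such that*
$$\mathbb E\big(\hat q_{\hat y(X)}(X)-q_{\hat y(X)}(X)\big)^2\ \gtrsim\ \frac{D\log N}{N},$$
*where $\hat y(x)=\arg\max_c z_c(x)$. This holds even if the estimator knows the law of $X$.*

For fully trained models, the squared $\ell_1$ error, the excess Brier score and the squared error in confidence thus share the minimax rate $D\log N/N$. Solving for $n$ gives the first two rows of the table in Section I.

The factor $\log C$ has a geometric source. At the logits $z=te_1$, the top probability is $\sigma(t/\tau-\ln(C-1))$, where $\sigma$ is the logistic function. For large $C$, it passes from near one to near zero as $\ln\tau$ increases by order $1/\log C$. The temperature range therefore contains about $D$ distinguishable windows. Analyticity leaves about $\log N$ detectable directions in each window. Under label skew, the attackers can use these directions separately for a constant fraction of the classes.

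The estimator in (a) runs pairwise tests over a net, and we do not claim that it is efficient. A convex alternative is available for IID clients.

**Proposition 2 (Convex repair).** *Let $\hat\nu$ minimize $\sum_{i\le n}\|M_\nu(z(X_i))-e_{Y_i}\|_2^2$ over all probability laws on $J$. For every logit map and every law of $(X,Y)$,*
$$\mathbb E\|M_{\hat\nu}(z(X))-q(X)\|_2^2\le\inf_\nu\mathbb E\|M_\nu(z(X))-q(X)\|_2^2+O\!\Big(\frac{D\log 2n}{n}\Big),$$
*with an absolute implied constant.*

For IID clients and a fully trained model the infimum is zero, so this calibrator matches Theorem 1(b). It does not use $\varepsilon$.

**Is an assumption on heterogeneity needed?** Yes. Fix $\tau\in J\setminus\{1\}$ and a nonconstant vector $z_0$, and let $X$ be uniform on $2n$ points. One attacker with temperature $\tau$ holds a fraction $a(x)\in\{0,\varepsilon\}$ of the data at $x$, independently of the label. Set
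$$q(x)=(1-a(x))S_1(z_0)+a(x)S_\tau(z_0).$$
By (1), the constant map $z\equiv z_0$ is fully trained for every choice of $a$. Choose the values $a(x)$ by independent fair coins. A test input is absent from the sample with probability at least $1/2$, and the defender then knows nothing about its coin. Every estimator therefore has average error at least
$$\varepsilon^2\|S_\tau(z_0)-S_1(z_0)\|_1^2/8,$$
whatever the value of $n$. Here the attack gives identical logits to inputs with different posteriors, and so destroys information.

## V. Discussion

**Post-hoc Defenses.** With IID clients, an arbitrary distribution of temperatures costs the defender only logarithmic factors over a parametric rate. Label skew multiplies the cost by $C$, and no post-hoc method avoids this in the worst case. The lower bound concerns recovery of the posterior. A small ECE alone is a weaker goal, which an uninformative predictor can meet.

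**Practical Limitations.** This work is theoretical, and we report no experiments. The gap $\mathcal E$ includes approximation error, generalization error and client drift, and it may be large for a real network. The lower bound uses $O(D\log N)$ distinct attacker temperatures, so a known smaller number may permit a better rate. We do not determine the minimax error for $N<D^\kappa$, or its optimal dependence on $\varepsilon$.

**Future Work.** It remains to find an efficient estimator with the optimal label-skew rate. It would also be useful to know how many labels can be saved by retaining client updates.

## VI. Conclusion

For a fully trained model, TSA is reversible under IID data and under label skew. The optimal squared error is of order $\log C\log R\,(\log N)/N$, with $N=n$ in the first case and $N=n/C$ in the second. Under unrestricted heterogeneity, the attack can erase distinctions that no function of the logits restores.

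## Ethics Considerations

We analyze the repair of an attack that is already public. The lower bounds use synthetic distributions, and no deployed system or personal data was involved.

## Appendix: Additional Theoretical Details

### A. Proof of Proposition 1

For every $v\in\mathbb R^C$,
$$v^\top\nabla^2\varphi_x(z)\,v=\mathbb E\big[T^{-1}\operatorname{Var}_{c\sim S_T(z)}(v_c)\mid X=x\big]\le\|v\|_\infty^2/\tau_{\min}.$$
Put $g=\nabla\varphi_x(z(x))$. The step $v=-\tau_{\min}\|g\|_1\operatorname{sgn}(g)$ lowers $\varphi_x$ by at least $\tau_{\min}\|g\|_1^2/2$. Hence $\mathbb E\|g\|_1^2\le2\mathcal E/\tau_{\min}$.

By (1), $g=\Psi_{z(x)}(q(x))-q(x)$. Since $\Psi_{z(x)}$ is an $\varepsilon$-contraction with fixed point $f_0(x)$, we have $\|q(x)-f_0(x)\|_1\le\|g\|_1/(1-\varepsilon)$. ∎

### B. Dimension of Temperature Mixtures

**Lemma 1.** *For $0<\eta<1$, there is a linear space $V_\eta$ of bounded continuous maps $\mathbb R^C\to\mathbb R^C$, of dimension $O(D\log(2/\eta))$, with the following property. For every probability law $\nu$ on $J$, some $v\in V_\eta$ satisfies $\sup_z\|M_\nu(z)-v(z)\|_1\le\eta$.*

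*Proof.* Shift $z$ so that $\max_cz_c=0$, and let $\Lambda=\ln(8C)$. Take a complex $b$ with $\operatorname{Re}b>0$ and $|\operatorname{Im}b|\le\operatorname{Re}b/\Lambda$. Put $Z_0=\sum_c|e^{bz_c}|\ge1$.

The terms with $z_c\operatorname{Re}b\ge-\Lambda$ have argument in $[-1,1]$. The other terms have total modulus at most $1/8$. Hence
$$\operatorname{Re}\sum_ce^{bz_c}\ge\tfrac12\cdot\tfrac78Z_0-\tfrac18Z_0\ge\tfrac14Z_0 .$$
So $\operatorname{softmax}(bz)$ is holomorphic in this sector, with $\ell_1$ norm at most $4$.

Let $h=1/(2\Lambda)$. For each $b_0>0$, the sector contains the disc $|b-b_0|\le hb_0$. By Cauchy's estimates, the first $p$ Taylor terms at $b_0$ approximate $\operatorname{softmax}(bz)$ to within $8\cdot2^{-p}$ on the real interval $|b-b_0|\le hb_0/2$, uniformly in $z$.

The endpoints of this interval have ratio at least $e^h$. Thus $\lceil h^{-1}\ln R\rceil=O(D)$ such intervals cover $[1/\tau_+,1/\tau_-]$. Take $p=\lceil\log_2(8/\eta)\rceil$, and let $V_\eta$ be spanned by $S_1$ and all these Taylor coefficients, viewed as functions of $z$. Integrating the approximations against $\nu$ proves the claim. ∎

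### C. Proof of Theorem 1(a)

A global covering of $\mathcal F$ would lose a factor of $\log N$, so we bound local covering numbers. The label-skew family is nonlinear, but the contraction in (2) makes it close enough to linear inside each ball.

For a probability law $Q$ on inputs, let $\|f\|_Q^2=\int\|f(x)\|_1^2\,dQ$. Let $B(w,r)$ denote a closed ball in this seminorm. Centers may be arbitrary functions of finite seminorm.

**Lemma 2.** *There is $K_1\ge1$, depending only on $\varepsilon$, such that for all $Q$, $w$ and $0<u\le r$, the set $\mathcal F\cap B(w,r)$ is covered by at most $(2r/u)^{H(u)}$ balls of radius $u$, where*
$$H(u)=K_1GD\ln(2+1/u).$$

*Proof.* Let $\lambda=(1+\varepsilon)/2$. We first cover by balls of radius $\lambda r$. If $r\ge2$, the single ball $B(0,1)$ suffices. Otherwise we may assume that $B(w,r)$ meets $\mathcal F$, so $\|w\|_Q\le3$. Put $\eta=(1-\varepsilon)r/12$.

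Under label skew, let $f\in\mathcal F\cap B(w,r)$ and let $\Psi$ be its defining map. Then $\|f-\Psi(w)\|_Q\le\varepsilon r$. Replacing each $M_{\nu_c}$ by its approximation from Lemma 1 changes $\Psi(w)$ by at most $3\eta$. The result lies in the affine space
$$\mathcal A=(1-\varepsilon)S_1(z)+\operatorname{span}\{w_c\,v(z):c\le C,\ v\in V_\eta\},$$
which does not depend on $f$. In the IID setting, take $\mathcal A=(1-\varepsilon)S_1(z)+\{v(z):v\in V_\eta\}$ and apply Lemma 1 directly.

In both cases $\dim\mathcal A\le G\dim V_\eta$, and $f$ is within $\varepsilon r+(1-\varepsilon)r/4$ of a point of $\mathcal A\cap B(w,2r)$. By the volume bound, this last set is covered by $(1+32/(1-\varepsilon))^{\dim\mathcal A}$ balls of radius $(1-\varepsilon)r/4$. Adding the radii, we cover $\mathcal F\cap B(w,r)$ by $\exp(O(GD\ln(2+1/r)))$ balls of radius $\lambda r$.

Apply this step recursively $\lceil\ln(r/u)/\ln(1/\lambda)\rceil$ times. Every radius to which it is applied is at least $u$, which gives the bound. ∎

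**The estimator.** We use the testing construction of Le Cam and Birgé [14]. Let $\|\cdot\|_n$ be the seminorm for the empirical law of the inputs. Choose $\delta^2\asymp D\log N/N$, with the constant large enough that
$$\delta\ge N^{-1/2},\qquad n\delta^2\ge150\,H(\delta/2).$$
Condition on the inputs. Let $\mathcal N$ be a maximal subset of $\mathcal F$ whose pairwise $\|\cdot\|_n$-distances exceed $\delta$.

For $f,g\in\mathcal N$, write $f_i=f(X_i)$ and $g_i=g(X_i)$, and define
$$U_i(f,g)=\|f_i-g_i\|_1\,\Big\langle\operatorname{sgn}(f_i-g_i),\ e_{Y_i}-\tfrac12(f_i+g_i)\Big\rangle .$$
Say that $g$ *beats* $f$ if $\sum_iU_i(f,g)\le0$. Let $\operatorname{rad}(f)$ be the largest distance from $f$ to an element that beats it, and let $\hat q$ minimize $\operatorname{rad}$. Since $U_i$ is antisymmetric, in every pair at least one element beats the other. Hence
$$\|\hat q-f\|_n\le\operatorname{rad}(f)\qquad\text{for all }f\in\mathcal N .$$

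**Error on the sample.** Fix $f\in\mathcal N$ with $\|f-f_0\|_n\le\delta$. Suppose that $\Delta=\|f-g\|_n\ge4\|f-q\|_n$. By Cauchy–Schwarz,
$$\frac1n\sum_i\mathbb EU_i\ge\frac{\Delta^2}2-\Delta\|f-q\|_n\ge\frac{\Delta^2}4 .$$
Also $|U_i|\le4$ and $n^{-1}\sum_i\mathbb EU_i^2\le4\Delta^2$. By Bernstein's inequality, $g$ beats $f$ with probability at most $e^{-n\Delta^2/150}$.

By Lemma 2, at most $2^{(j+3)H(\delta/2)}$ elements of $\mathcal N$ lie within $2^{j+1}\delta$ of $f$. Summing over the shells $2^j\delta<\Delta\le2^{j+1}\delta$ gives
$$\mathbb E\operatorname{rad}(f)^2\le16\max(\delta,\|f-q\|_n)^2+\delta^2\sum_{j\ge2}4^{j+1}\big(2^{j+3}e^{-4^j}\big)^{H(\delta/2)} .$$
The sum is less than one. Averaging over the inputs, we obtain
$$\mathbb E\|\hat q-f_0\|_n^2\lesssim\delta^2+\|f_0-q\|^2.\tag{3}$$

**Error on the population.** We use offset symmetrization, as in [15]. Let $h_f(x)=\|f(x)-f_0(x)\|_1^2$. Let $P_n$ and $P_n'$ be the empirical laws of the inputs and of an independent copy. Then
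$$P_n'-2P_n=\tfrac32(P_n'-P_n)-\tfrac12(P_n'+P_n).$$
Swapping paired inputs according to independent uniform signs $s_i$ gives
$$\mathbb E\sup_{f\in\mathcal F}\big(\|f-f_0\|^2-2\|f-f_0\|_n^2\big)\le\mathbb E\sup_{f\in\mathcal F}\big(3Z(f)-\|f-f_0\|_n^2\big),\tag{4}$$
where $Z(f)=n^{-1}\sum_is_ih_f(X_i)$.

Given the inputs, $Z$ has sub-Gaussian increments for the distance $4n^{-1/2}\|f-f'\|_n$, and $Z(f_0)=0$. Let $Z_j$ be its supremum over $\|f-f_0\|_n\le r$, where $r=2^j\delta$. The tail form of Dudley's inequality [16, Thm. 8.1.6] bounds the $L^3$ norm of such a supremum by a constant times the diameter plus the entropy integral. With Lemma 2, this gives
$$(\mathbb EZ_j^3)^{1/3}\lesssim\frac1{\sqrt n}\Big(r+\int_0^r\sqrt{H(u)\ln(2r/u)}\,du\Big)\lesssim r\sqrt{\frac{H(\delta)}n}\lesssim2^j\delta^2 .$$
The middle step uses $\ln(2+1/u)\le\ln(2+1/\delta)+\ln(r/u)$.

Since $(a-b)_+\le a^3/b^2$ for $a\ge0$ and $b>0$, the right side of (4) is at most
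$$3\,\mathbb EZ_0+\sum_{j\ge1}\mathbb E\big(3Z_j-4^{j-1}\delta^2\big)_+\lesssim\delta^2\sum_{j\ge0}2^{-j}.$$
Together with (3), this yields $\mathbb E\|\hat q-f_0\|^2\lesssim\delta^2+\|f_0-q\|^2$. The triangle inequality and Proposition 1 finish the proof. ∎

### D. Probabilities the Attackers Can Control

Put $L=\ln(C-1)$ and $F(x)=\sigma(x-L)$. At the logits $te_c$, the mixture $M_\mu$ gives class $c$ the probability
$$m_\mu(t)=\int F(t/\tau)\,d\mu(\tau),$$
and spreads the rest equally over the other classes. All implied constants in this subsection are absolute.

**Lemma 3.** *There is an absolute constant $\kappa_1\ge1$ with the following property. For every integer $A\ge3$, there are $d\asymp AD$ distinct points $t_1,\dots,t_d>0$ and an admissible law $\mu_0$ such that the values $m_i=m_{\mu_0}(t_i)$ satisfy:*

*(i) $\varepsilon/75\le m_i\le1-\varepsilon/75$, and also $m_i\ge1/C+\varepsilon/75$ if $C\ge3$;*

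*(ii) for every $\xi\in\mathbb R^d$ with $\|\xi\|_\infty\le\varepsilon(De^A)^{-\kappa_1}$, some admissible $\mu$ has $m_\mu(t_i)=m_i+\xi_i$ for all $i$.*

*All these laws are supported on one set of at most $d+3$ temperatures.*

*Proof.* Write $L+\mathrm i\pi=\rho e^{\mathrm i\theta}$ with $0<\theta\le\pi/2$. Since $\rho\sin\theta=\pi$, we have $\pi\le\rho\theta\le\pi^2/2$. Hence $W:=\theta^{-1}\ln R$ satisfies $W\asymp D$ and $W>2/5$.

Set $d=\lfloor AW\rfloor$ and $\tau_j=\tau_-e^{\theta j/A}$ for $0\le j\le d$. These temperatures lie in $[\tau_-,\tau_+]$. For real coefficients with $\sum_ja_j=0$, let
$$g_a(t)=\sum_{j=0}^da_jF(t/\tau_j).$$
Let $U=[\rho\tau_-,\rho\tau_+]$ if $C\ge3$, and $U=[0,\rho\tau_+]$ if $C=2$. Steps 1–3 prove that these sums cannot cancel too much:
$$\sup_U|g_a|\ge(De^A)^{-O(1)}\|a\|_\infty.\tag{5}$$

*Step 1: a kernel with two isolated poles.* Define
$$k(w)=F(\rho e^{\theta w})\quad(C\ge3),\qquad k(w)=\frac1{\pi\cosh(\pi w/2)}\quad(C=2).$$
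We claim that, for an absolute $\gamma\in(0,1)$, the only poles of $k$ in the strip $|\operatorname{Im}w|\le1+\gamma$ are simple poles at $\pm\mathrm i$. Their residues have modulus at least $1/5$, and throughout the strip
$$|k(w)|\lesssim1+1/\operatorname{dist}(w,\{\pm\mathrm i\}).\tag{6}$$
For $C=2$ this is immediate, with residues of modulus $2/\pi^2$.

Let $C\ge3$. The poles of $F$ are $L+(2j+1)\pi\mathrm i$ for $j\in\mathbb Z$, each with residue one. By periodicity, $|F(x)|\lesssim1+1/\operatorname{dist}(x,\text{poles})$.

The ratio $\arg(L+3\pi\mathrm i)/\theta$ is continuous in $L\ge\ln2$, exceeds one, and tends to three. We can therefore choose $\gamma$ so that it is always at least $1+2\gamma$. For $w$ in the strip, the point $x=\rho e^{\theta w}$ is then separated by an angle of at least $\gamma\theta$ from every pole other than $L\pm\mathrm i\pi$. Its distance from those poles is at least $\rho\sin(\gamma\theta)\ge2\gamma$.

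For the two remaining poles, $|\operatorname{Im}\theta(w\mp\mathrm i)|\le\pi$, and so
$$|x-(L\pm\mathrm i\pi)|=\rho\,|e^{\theta(w\mp\mathrm i)}-1|\gtrsim\min(1,|w\mp\mathrm i|).$$
This proves (6). The residues have modulus $1/(\rho\theta)\ge2/\pi^2>1/5$.

*Step 2: a large residue forces a large real value.* Normalize so that $\|a\|_\infty=|a_{j_0}|=1$, and put $w_0=j_0/A$. Define
$$u_a(w)=\sum_ja_jk(w-j/A),\qquad\Pi(w)=\prod_{l=-A}^{A}\big((w-w_0-l/A)^2+1\big).$$
Let $\Omega$ be the rectangle $|\operatorname{Re}w-w_0|<1/2$, $|\operatorname{Im}w|<1+\gamma$. Let $\Sigma\subset[0,W]$ be a segment of length $1/5$ with one endpoint at $w_0$.

The polynomial $\Pi$ cancels every pole of $u_a$ in the strip that lies within distance $1/2$ of $\Omega$. Each of its linear factors has modulus at most $4$ on $\Omega$. By (6), the product $u_a\Pi$ is holomorphic on $\overline\Omega$, and
$$\sup_\Omega|u_a\Pi|\lesssim d\,16^{2A},\qquad\sup_\Sigma|u_a\Pi|\le16^{2A+1}\sup_{[0,W]}|u_a| .$$
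At $w_0+\mathrm i$, only the term $j_0$ contributes, so
$$|(u_a\Pi)(w_0+\mathrm i)|\ge\tfrac15|\Pi'(w_0+\mathrm i)|\ge\tfrac15(A!/A^A)^2\ge\tfrac15e^{-2A}.$$

The two-constants theorem [17, §4.3] states that every $v$ holomorphic on $\overline\Omega$ satisfies
$$|v(w_0+\mathrm i)|\le\big(\sup_\Sigma|v|\big)^\alpha\big(\sup_\Omega|v|\big)^{1-\alpha},$$
where $\alpha>0$ is the harmonic measure of $\Sigma$ in $\Omega\setminus\Sigma$ seen from $w_0+\mathrm i$. Our configuration is fixed up to translation and reflection, so $\alpha$ is absolute. Taking $v=u_a\Pi$ and using $d\lesssim AD$, we get
$$\sup_{[0,W]}|u_a|\ge(De^A)^{-O(1)}.\tag{7}$$
For $C\ge3$, we have $u_a(w)=g_a(t)$ at $t=\rho\tau_-e^{\theta w}$. This proves (5) in that case.

*Step 3: two classes.* Here all poles of $F$ lie on the imaginary axis, and we remove the extra ones by Möbius inversion. Let $\chi(x)=2x/(x^2+\pi^2)$, so that $k(w)=\chi(\rho e^{\theta w})$. The partial fraction expansion of $\tanh$ gives
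$$F(x)-\tfrac12=\sum_{m\text{ odd}}\frac{\chi(x/m)}m .$$
Since $|\chi(x)|\le|x|$ on the real line, the double series in the inversion converges absolutely. Write $\operatorname{mob}$ for the Möbius function. Using $\sum_ja_j=0$, we obtain
$$u_a(w)=\sum_{m\text{ odd}}\frac{\operatorname{mob}(m)}m\,g_a(t/m),\qquad t=\rho\tau_-e^{\theta w}.$$
Let $s=\sup_U|g_a|$. For $t\in U$, the value $|g_a(t/m)|$ is at most $s$. It is also at most $(d+1)\min(1,R/m)$, because $|F(x)-\frac12|\le\min(\frac12,|x|/4)$. Taking the geometric mean of these two bounds and summing gives
$$\sup_{[0,W]}|u_a|\le(4+\ln R)\sqrt{s(d+1)} .$$
Now (7) implies (5).

*Step 4: interpolation.* By (5), the functions $g_a$ form a $d$-dimensional space on $U$. Choose $t_1,\dots,t_d\in U$ to maximize the absolute determinant of the evaluation matrix of a basis. These points are distinct, and they are nonzero because $g_a(0)=0$.

By Cramer's rule, the associated Lagrange functions are bounded by one on $U$. By (5), every $\xi\in\mathbb R^d$ therefore equals $(g_a(t_i))_i$ for some $a$ with
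$$\|a\|_\infty\le d\,(De^A)^{O(1)}\|\xi\|_\infty .$$
Define
$$\mu_0=(1-\varepsilon)\delta_1+\frac\varepsilon3\Big(\delta_{\tau_-}+\delta_{\tau_+}+\frac1{d+1}\sum_j\delta_{\tau_j}\Big).$$
If $\kappa_1$ is large enough, the bound on $\xi$ in (ii) gives $\|a\|_\infty\le\varepsilon/(3(d+1))$. Then $\mu_0+\sum_ja_j\delta_{\tau_j}$ is admissible, which proves (ii).

For (i), note that $F\ge1/C$ on $[0,\infty)$ and $1/2\le F(\rho)\le\sigma(\pi)<0.96$. The atom at $\tau_+$ gives $1-m_i\ge\varepsilon/75$. For $C\ge3$, the atom at $\tau_-$ gives $m_i\ge1/C+\varepsilon/18$. For $C=2$, we have $m_i\ge1/2$. ∎

### E. Proof of Theorem 1(b)

Take $\kappa=24\kappa_1$ and $A=\lceil\ln N/(8\kappa_1)\rceil$. Since $N\ge D^\kappa$ and $D\ge2$, we have $A\ge3$ and $De^A\le N^{1/(4\kappa_1)}$. Lemma 3 therefore applies with $d\asymp D\log N$ and $d=O(N^{1/4})$, and it permits every $\xi$ with $\|\xi\|_\infty\le\varepsilon N^{-1/4}$.

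Set $r=c_0\varepsilon^2\sqrt{d/N}$. For a small enough absolute constant $c_0$, we have $r\le\varepsilon^2N^{-1/4}/150$.

In every instance below, $z(x)=x$ and $X$ is uniform on a fixed set of $B$ points of the form $t_ie_c$. At each such point, the posterior of class $c$ is $m_i\pm r$, and the rest is spread equally. We show that all $2^B$ sign patterns occur.

**IID clients, and label skew with $C=2$.** Use the $B=d$ points $t_ie_1$. Apply Lemma 3(ii) with $\xi_i=\pm r$, and give every class the resulting law.

**Label skew with $C\ge3$.** Form $\lfloor C/2\rfloor$ disjoint pairs of classes $(c,c')$. Use the points $t_ie_c$ for the first class of each pair, so that $B=\lfloor C/2\rfloor d$.

For each pair, choose a vector $\xi$. Let $\mu_c$ and $\mu_{c'}$ be the laws from Lemma 3(ii) for $\xi$ and $-\xi$. An unpaired class receives $\mu_0$. The perturbations cancel within each pair, so the average of $m_{\mu_b}(t_i)$ over $b\ne c$ equals $m_i-\xi_i/(C-1)$, whatever the other pairs do.

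At $z=t_ie_c$, the fixed point in (2) gives equal mass to the classes other than $c$. Its coordinate $p$ on class $c$ is the unique solution of
$$p=p\,(m_i+\xi_i)+(1-p)\Big(m_i-\frac{\xi_i}{C-1}\Big),$$
which is equivalent to
$$p-m_i=\xi_i\,\frac{Cp-1}{C-1}.$$
Prescribe $p=m_i\pm r$ and solve for $\xi_i$. Lemma 3(i) gives $p-1/C\ge\varepsilon/150$. Hence $|\xi_i|\le150r/\varepsilon\le\varepsilon N^{-1/4}$, which is permitted.

**The federation.** For a given sign pattern, draw $Y$ from the prescribed posterior $q(X)$. Then draw $T\sim\mu_Y$, independently of $X$ given $Y$. Create one client for each value $\tau$ of $T$, with weight $\Pr(T=\tau)$ and data distributed as $(X,Y)$ given $T=\tau$. This federation satisfies the assumptions of the relevant setting. By (1) and (2), $\nabla\varphi_x(x)=0$, so convexity gives $\mathcal E=0$. The model and the law of $X$ are the same for all sign patterns.

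**The testing bound.** We conclude by Assouad's argument. All prescribed probabilities $m_i\pm r$ lie in $[\varepsilon/150,1-\varepsilon/150]$, and $n/B\le3N/d$. The sample laws for two patterns that differ in one sign therefore have Kullback–Leibler divergence at most
$$\frac nB\cdot\frac{300\,(2r)^2}{\varepsilon}\le3600\,c_0^2\le\frac12$$
for small $c_0$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Under uniformly random signs, every rule thus misjudges each sign with probability at least $1/4$. Apply this to the rule that compares $\hat q_c(t_ie_c)$ with $m_i$. A misjudged sign means an error of at least $r$ at that point. The average risk is therefore at least
$$r^2/4\asymp D\log N/N,$$
and some sign pattern has at least this risk. ∎

### F. Proof of Proposition 2

We adapt the leave-one-out stability argument of [18]. Draw $n+1$ samples, put $z_i=z(X_i)$, and let $\ell_i(f)=\|f(z_i)-e_{Y_i}\|_2^2$. Let $\hat f$ minimize $\sum_j\ell_j$ over the convex family $\{M_\nu\}$, and let $\hat f_i$ be the estimator computed without sample $i$. Minimizers exist because $J$ is compact. Set
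$$u_i=\hat f_i-\hat f,\qquad\Delta_i=\ell_i(\hat f_i)-\ell_i(\hat f).$$
The expected average of $\ell_i(\hat f_i)$ is the expected Brier score of the $n$-sample estimator. The expected average of $\ell_i(\hat f)$ is at most the best population Brier score in the family. It thus suffices to bound the average of the $\Delta_i$.

First-order optimality of $\hat f$, followed by optimality of $\hat f_i$, gives
$$\sum_j\|u_i(z_j)\|_2^2\le\sum_j\big(\ell_j(\hat f_i)-\ell_j(\hat f)\big)\le\Delta_i\le3\|u_i(z_i)\|_2.\tag{8}$$

Take $\eta=1/(n+1)$. Choose an orthonormal basis $(v_l)$ of $V_\eta$ restricted to the $n+1$ sample points, and put $h_i=\sum_l\|v_l(z_i)\|_2^2$. Then $\sum_ih_i\le\dim V_\eta$, and every $v\in V_\eta$ satisfies
$$\|v(z_i)\|_2^2\le h_i\sum_j\|v(z_j)\|_2^2 .$$
Each $u_i$ is uniformly within $2\eta$ of an element of $V_\eta$. With (8), this gives
$$\Delta_i\le6\eta+3\sqrt{h_i}\big(\sqrt{\Delta_i}+2\sqrt\eta\big)\le\tfrac12\Delta_i+9\eta+\tfrac{15}2h_i .$$
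The average of the $\Delta_i$ is therefore at most $(18+15\dim V_\eta)/(n+1)$, which is $O(D\log(2n)/n)$ by Lemma 1.

Finally, the population Brier score of $f$ differs from $\mathbb E\|f(z(X))-q(X)\|_2^2$ by a constant that does not depend on $f$. ∎
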